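# A primal-dual interior point method with Õ(d^{1/2} + d^{1/6}n^{1/3}) Newton steps for convex polynomial semidefinite programming of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study nonlinear semidefinite programs with $n$ variables, a convex polynomial objective, affine equality constraints, and a $d\times d$ polynomial matrix constraint that is matrix concave on the whole space. The degree $p$ is fixed, and a point where the constraint matrix is positive definite is known. Yamakawa and Yamashita found shifted perturbed KKT points by minimizing a differentiable merit function, but gave no bound on the work. We present a primal-dual interior point method that approximates such a point whenever one exists in a prescribed ball. In exact real arithmetic, it uses $O(\sqrt d\,(1+n/d)^{\alpha}\ell^3)$ linear systems and spectral decompositions of order at most $\max\{n,d\}$. Here $\alpha=\min\{2(p-2)/(5p),\,1/3\}$, and $\ell$ is logarithmic in the size of the data, the radius and the reciprocal tolerances. The same bound holds for approximating an optimal solution in the ball, in objective value and feasibility, even if no Lagrange multipliers exist. For bounded $d$, the bound is $\tilde O(n^{1/5})$ for quartic data and $\tilde O(n^{1/3})$ for every fixed degree.

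**Key Words.**
Nonlinear semidefinite programming, convex polynomials, primal-dual interior point method, shifted perturbed KKT conditions, merit function, iteration complexity

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\begin{array}{ll}\underset{x\in\mathbf R^n}{\text{minimize}} & f(x),\\ \text{subject to} & g(x)=0,\quad X(x)\succeq0,\end{array}\tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$, where $\mathbf S^d$ is the space of real symmetric matrices of order $d$. We fix an integer $p\ge2$ and assume the following throughout.

- **(A1)** The function $f$ and the entries of $X$ are polynomials of degree at most $p$, and $g$ is affine.
- **(A2)** The function $f$ is convex, and $X(tu+(1-t)u')\succeq tX(u)+(1-t)X(u')$ for all $u,u'\in\mathbf R^n$ and $t\in[0,1]$.
- **(A3)** A point $x_0$ with $X(x_0)\succ0$ is known. It need not satisfy $g(x_0)=0$.

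After a translation and a congruence, we may take $x_0=0$ and $X(0)=I$.

Yamashita, Yabe and Harada [24] gave a globally convergent primal-dual interior point method for the nonlinear SDP. Yamakawa and Yamashita [23] sought convergence conditions that involve only the problem data. They extended the merit function of Forsgren and Gill [11] to matrix constraints, and proved its level boundedness for a class of convex problems. However, neither paper estimates the number of Newton steps. Arahata, Okuno and Takeda [4] gave estimates for nonconvex problems, but these are powers of the reciprocal tolerance. For the linear SDP, $O(\sqrt d)$ Newton steps halve the error [20]. It is therefore natural to ask how much a convex nonlinearity adds to this count.

Lasserre [15] reduced sos-convex polynomial programs to the linear SDP, but convex polynomials need not be sos-convex [2]. Slot, Steurer and Wiedmer [21] minimized arbitrary convex polynomials over polyhedra in polynomial time. They use the ellipsoid method, whose iteration bound is quadratic in $n$.

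The theory of Nesterov and Nemirovskii [20] gives $O(\sqrt\vartheta)$ steps per halving once a self-concordant barrier with parameter $\vartheta$ is available. However, Bubeck, Cohen, Lee and Li [5] showed that every such barrier for the unit $\ell_p$ ball, $p>2$, has $\vartheta=\Omega(n^{1-2/p})$. For sign-symmetric barriers, $\vartheta$ is nearly linear in $n$. When $p$ is even, this ball is a feasible set of (1.1) with $d=1$.

Smaller counts are known for special unconstrained polynomials. Bullins [7] obtained the exponent $1/5$ for quartics whose leading part is a sum of fourth powers. Following Adil, Kyng, Peng and Sachdeva [1], Jambulapati, Liu and Sidford [13] solved $\ell_p$ regression in $n$ variables with $\tilde O(n^{(p-2)/(3p-2)})$ linear systems. These methods rely on a representation by powers of linear forms, and they do not treat matrix inequalities.

Our purpose is to obtain bounds of this kind for every problem satisfying (A1)–(A3). Put

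$$\alpha\equiv\min\Big\{\frac{2(p-2)}{5p},\ \frac13\Big\}.$$

Up to logarithmic factors, the proposed method has the following properties.

(i) It takes $O(\sqrt d)$ primal-dual iterations, as for the linear SDP;

(ii) It solves $O(\sqrt d\,(1+n/d)^\alpha)$ linear systems of order $n$ in total. This is $O(d^{1/2}+d^{3/10}n^{1/5})$ for quartic data and $O(d^{1/2}+d^{1/6}n^{1/3})$ for every fixed degree;

(iii) No condition on the Hessians, strict complementarity or constraint qualification is needed beyond (A1)–(A3).

For $d=1$ and $p=4$, (ii) matches the bound of [13] for $\ell_4$ regression. Moreover, $\alpha<1/2-1/p$ for all $p>2$. Hence, on the $\ell_p$ ball, (ii) lies below the estimate $\sqrt\vartheta$ of every self-concordant barrier. We know of no earlier bound of this kind below $\sqrt n$ for general convex polynomials, even for unconstrained quartics. For linear data, Song and Zhang [22] study the opposite regime $n\ll d$, which we do not try to improve.

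The method rests on two ideas. First, we measure the dual residual by its variation over a level set of the merit function. In this measure, the Lagrangian may be replaced at each iteration by a new and rather rough model. Second, a Gaussian average of the Lagrangian is such a model, and it can be minimized quickly.

Section 2 collects facts on convex polynomials and on the merit function. Section 3 describes the outer iteration. Section 4 constructs the model and analyzes the inner iterations. Section 5 states and proves the complexity bounds, and Section 6 contains concluding remarks.

We use the following notation. The letter $C$ stands for a positive constant that depends only on $p$ and may change from line to line. The same applies to $O(\cdot)$, while $\tilde O(\cdot)$ also hides logarithmic factors. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The derivative of $X$ at $x$ is $\mathcal A(x)$, with adjoint $\mathcal A^*(x)$, and $\Omega\equiv\{x\mid X(x)\succ0\}$. For a function $\psi$, we put

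$$D_\psi(u,z)\equiv\psi(u)-\psi(z)-\nabla\psi(z)^\top(u-z),$$

and $\nabla^k\psi(z)[u]^k$ is the $k$-th derivative of $t\mapsto\psi(z+tu)$ at $0$. Finally, $\omega(\lambda)\equiv\lambda-1-\log\lambda$.

## 2 Preliminaries

### 2.1 Convex polynomials and their properties

All norms on the univariate polynomials of degree at most $p$ are equivalent. We apply this *norm equivalence* to the largest absolute coefficient, the maximum norm on a fixed interval, the $L^1$ norm on $[1,2]$, and the Gaussian $L^1$ norm.

Let $\mathcal P$ be the set of convex polynomials $q$ on $\mathbf R^n$ of degree at most $p$ with $q\ge0$ and $q(0)=0$. If $\psi$ is a convex polynomial of degree at most $p$, then $D_\psi(z+\cdot,z)\in\mathcal P$ for every $z$.

**Proposition 1** *Let $q\in\mathcal P$ and $h,u\in\mathbf R^n$, and put $S=q(h)+q(u)$.*

(a) *$q(th+t'u)\le CS$ for $|t|,|t'|\le2$.*

(b) *$D_q(u,h)\le CS$.*

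(c) *$|\nabla q(h)^\top u|\le C\sqrt{q(h)S}$.*

**Proof.** (a) We have $0\le q(th)\le q(h)$ for $t\in[0,1]$. Norm equivalence gives $q(th)\le Cq(h)$ for $|t|\le4$, and the same holds for $u$. Convexity now gives (a).

(b) The polynomial $t\mapsto q(h+t(u-h))$ takes values in $[0,S]$ on $[0,1]$. Its coefficients are therefore $O(S)$. Those of degree at least two add up to $D_q(u,h)$.

(c) If $q(h)=0$, then $\nabla q(h)=0$. Otherwise, (a) and norm equivalence give

$$0\le q(h+tu)\le q(h)+t\nabla q(h)^\top u+CSt^2\quad\text{for }|t|\le1.$$

Take $t=\pm\sqrt{q(h)/S}$. □

### 2.2 The shifted perturbed KKT conditions and the merit function

For $\mu>0$, a *shifted perturbed KKT point* [23] is a triple $v=(x,y,Z)$ with $X(x)\succ0$, $Z\succ0$ and

$$\nabla f(x)-J_g(x)^\top y-\mathcal A^*(x)Z=0,\qquad g(x)+\mu y=0,\qquad X(x)Z-\mu I=0,$$

where $J_g$ is the Jacobian of $g$. Let $\rho(v;\mu)$ be the norm of the three left-hand sides taken together. The merit function of [23] is a positive combination of

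$$F_{BP}(x)=f(x)+\frac{\|g(x)\|^2}{2\mu}-\mu\log\det X(x)$$

and

$$F_{PD}(v)=\frac{\|g(x)+\mu y\|^2}{2\mu}+\langle X(x),Z\rangle-\mu\log\det (X(x)Z).$$

Under (A2), $-\log\det X(x)$ is convex on $\Omega$ [23, Proposition 3]. For $x\in\Omega$, the triple $v(x)\equiv(x,-g(x)/\mu,\mu X(x)^{-1})$ satisfies

$$\rho(v(x);\mu)=\|\nabla F_{BP}(x)\|.\tag{2.1}$$

It is convenient to eliminate $y$ and to divide both functions and $Z$ by $\mu$. Thus, for a convex polynomial $\varphi$ of degree at most $p$, we put

$$\Phi(x)\equiv\varphi(x)-\log\det X(x),\qquad \Pi(x,Z)\equiv\langle X(x),Z\rangle-\log\det(X(x)Z)-d.$$

The value $\Pi(x,Z)$ is the sum of $\omega(\lambda)$ over the eigenvalues $\lambda$ of $X(x)Z$, so it is nonnegative.

A *pair* is a point $(x,Z)$ with $x\in\Omega$ and $Z\succ0$. With $L\equiv\varphi-\langle X(\cdot),Z\rangle$, we associate to it

$$e\equiv\nabla L(x),\qquad q(h)\equiv D_L(x+h,x),\qquad W\equiv I-X(x)^{\frac12}ZX(x)^{\frac12}.\tag{2.2}$$

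By (A2), $q\in\mathcal P$ and $q(h)\ge D_\varphi(x+h,x)$.

**Proposition 2** *Let $(x,Z)$ be a pair.*

(a) *For every $u\in\Omega$,*

$$\Phi(u)-\Phi(x)=\Pi(u,Z)-\Pi(x,Z)+e^\top(u-x)+q(u-x).\tag{2.3}$$

(b) *If $S$ is similar to $X(x)Z$, then $\|W\|_F\le\|I-S\|_F$. If $\|W\|_F\le1/2$, then $\Pi(x,Z)\le\|W\|_F^2$.*

**Proof.** (a) The function $\Phi-\Pi(\cdot,Z)-L$ is constant on $\Omega$.

(b) The matrix $W$ is symmetric and similar to $I-S$, so the first claim is Schur's inequality. The second follows from $\omega(\lambda)\le(\lambda-1)^2$ for $\lambda\ge1/2$. □

## 3 A primal-dual interior point method based on level sets of the merit function

Suppose that $\varphi$ is strongly convex. Then $\Phi$ has a unique minimizer $\bar x\in\Omega$, and we put $\delta(u)\equiv\Phi(u)-\Phi(\bar x)$. For a *level* $\nu>0$, define

$$\|w\|_\nu\equiv\sup\{|w^\top(u-\bar x)|\ \mid\ u\in\Omega,\ \delta(u)\le\nu\}.$$

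Convexity of $\delta$ gives

$$|w^\top(u-\bar x)|\le\max\{1,\delta(u)/\nu\}\,\|w\|_\nu\quad\text{for all }u\in\Omega.\tag{3.1}$$

Let $\theta\in(0,1]$ and $\eta_0\in(0,1/12]$ be constants that depend only on $p$. They are fixed in the proof of Theorem 5. Put

$$\eta\equiv\eta_0\min\{1,\sqrt\nu\},\qquad V(x,Z)\equiv\delta(x)+\theta\|e\|_\nu .$$

We call a pair

- *admissible* for $(\varphi,\nu)$ if $V\le140\nu$ and $\|W\|_F^2\le4\eta^3$;
- *centered* for $(\varphi,\nu)$ if $V\le2\nu$ and $\|W\|_F^2\le\eta^3$.

The algorithms never evaluate $V$. An admissible pair has $\|W\|_F\le\eta$ and $\Pi(x,Z)\le\nu/2$. Hence (2.3) yields

$$\delta(x)+\Pi(u,Z)+q(u-x)\le\delta(u)+\frac\nu2+|e^\top(u-x)|\quad\text{for all }u\in\Omega.\tag{3.2}$$

The input consists of $\mu\in(0,1]$ and a tolerance $\sigma\in(0,1]$. Let $\Gamma$ be the largest absolute coefficient of $f$, $g$ and $X$, and put

$$\Theta\equiv2+n+m+d+\Gamma+\frac1\mu+\frac1\sigma,\qquad\ell\equiv\log\Theta .$$

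We also define

$$\varphi^\circ(x)\equiv f(x)+\frac{\|g(x)\|^2}{2\mu}+\sigma\|x\|^2,\qquad A\equiv1+\|\nabla\varphi^\circ(0)\|+\|\mathcal A^*(0)I\|,\qquad\zeta\equiv\frac{\sigma^3}{A^4}.$$

Let $x^\circ$ minimize $\varphi^\circ$ subject to $X(x)\succeq0$. For $t>0$, put

$$\varphi_t(x)\equiv t\big(\varphi^\circ(x)-\varphi^\circ(x^\circ)\big)+\frac\zeta t\|x\|^2 .$$

The unknown constant $\varphi^\circ(x^\circ)$ does not affect any computation.

**Algorithm 1**

**Step 0.** Let $t$ be the largest number of the form $2^{-k}/\mu$, $k=0,1,\dots$, with $t\le\zeta/A^2$. Set $\nu=d$ and $(x,Z)=(0,I)$.

**Step 1.** Replace $(x,Z)$ by a pair that is centered for $(\varphi_t,\nu)$.

**Step 2.** If $t<1/\mu$, double $t$ and go to Step 1.

**Step 3.** If $2\nu>\sigma$, halve $\nu$ and go to Step 1. Otherwise return $v(x)$. □

**Lemma 1** *A pair that is centered for $(\varphi_t,d)$ is admissible for $(\varphi_{2t},d)$.*

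**Proof.** Since $\varphi^\circ(x)\ge\varphi^\circ(0)-A\|x\|+\sigma\|x\|^2$, we have $\|x^\circ\|\le A/\sigma$ and $\varphi^\circ(0)-\varphi^\circ(x^\circ)\le A^2/\sigma$. Thus $\varphi_t(0)\varphi_t(x^\circ)\le1$, and one of the points $\hat x\in\{0,x^\circ\}$ has $\varphi_t(\hat x)\le1$.

For $u\in\Omega$, (A2) gives $X((u+\hat x)/2)\succeq X(u)/2$. Comparing $\Phi((u+\hat x)/2)$ with $\min\Phi$, we obtain

$$\varphi_t(u)\le2\delta(u)+1+2d\log2\le2\delta(u)+3d .$$

Let primes refer to $\varphi_{2t}$. The same inequality holds for $\varphi_{2t}$ and $\delta'$.

Put $\chi=\varphi_{2t}-\varphi_t$. On $\Omega$, the functions $\varphi_t$ and $\varphi_{2t}$ are nonnegative and within a factor two of each other. Therefore

$$|\chi(u)|\le2\min\{\delta(u),\delta'(u)\}+3d .$$

Since $\chi(\bar x')\le\min\Phi'-\min\Phi\le\chi(\bar x)$, it follows that

$$|\delta'(u)-\delta(u)|\le2\min\{\delta(u),\delta'(u)\}+6d.\tag{3.3}$$

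Now let $\delta'(u)\le d$. Then $\delta(u)\le9d$ by (3.3), and $\delta(x)\le2d$ because the pair is centered. Hence (3.1) and (3.2) give

$$|e^\top(u-x)|\le11\|e\|_d,\qquad q(u-x)\le10d+11\|e\|_d .$$

From $0\le D_{\varphi_{2t}}\le2D_{\varphi_t}$ we get $|D_\chi(u,x)|\le q(u-x)$. Thus

$$|\nabla\chi(x)^\top(u-x)|\le|\chi(u)|+|\chi(x)|+q(u-x)\le22d+11\|e\|_d .$$

The new residual $e'=e+\nabla\chi(x)$ therefore satisfies $|e'^\top(u-x)|\le22(d+\|e\|_d)$. Applying this to $u$ and to $\bar x'$, we find $\|e'\|'_d\le44(d+\|e\|_d)$. Together with (3.3), this yields $V'\le44V+50d\le138d$. The matrix $W$ is unchanged. □

**Theorem 1** *Algorithm 1 performs Step 1 $O(\ell)$ times, each time starting from an admissible pair. Its output satisfies $x\in\Omega$ and*

$$F_{BP}(x)+\sigma\|x\|^2\le F_{BP}(u)+2\sigma\|u\|^2+\sigma\quad\text{for all }u\in\Omega.\tag{3.4}$$

**Proof.** The count is immediate from $A\le\Theta^C$.

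At the initial pair, $W=0$, $e=\nabla\Phi(0)$ and $\|e\|\le A$. Moreover, $\Phi$ is strongly convex with modulus at least $2\zeta/t\ge2A^2$. Hence $\delta(0)\le1/4$ and $\|e\|_d\le\sqrt d$, so this pair is admissible.

Lemma 1 covers Step 2. In Step 3, $V$ does not increase, and $\eta^3$ decreases by a factor of at most $2^{3/2}$. Thus a centered pair remains admissible.

At termination, $t=1/\mu$ and $\delta(x)\le2\nu\le\sigma$. Up to a constant, $\mu\Phi$ equals $F_{BP}+(\sigma+\zeta\mu^2)\|\cdot\|^2$. Since $\zeta\mu^2\le\sigma$, we obtain (3.4). □

The next lemma bounds the quantities that will appear inside logarithms.

**Lemma 2** *For the values of $t$ and $\nu$ used in Algorithm 1, every admissible pair satisfies $\|x\|+\|Z\|_F+\|X(x)^{-1}\|_F\le\Theta^C$.*

**Proof.** The numbers $t$, $1/t$, $\nu$, $1/\nu$ and $\|\nabla\Phi(0)\|$ are at most $\Theta^C$. The function $\Phi$ is strongly convex with modulus $2t\sigma$. Hence $\delta(0)$, $\|\bar x\|$ and $\|x\|$ are at most $\Theta^C$.

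By (3.1), (3.2) and $\|e\|_\nu\le140\nu/\theta$, we have $\Pi(0,Z)\le C(\nu+\delta(0))$. Since $\omega(\lambda)\ge\lambda/2-1$, this bounds $\mathrm{tr}\,Z$. Finally, $X(x)^{-1}\preceq2Z$. □

## 4 Finding a centered pair

It remains to carry out Step 1 of Algorithm 1. We first construct a model of the polynomial $q$ in (2.2). Next, we show how to minimize the sum of this model and a quadratic function. Finally, we use the minimizer as a primal-dual step.

### 4.1 Gaussian model and its properties

Let $q\in\mathcal P$ be strongly convex, and let $\kappa>0$. Let $\xi$ be a standard Gaussian vector in $\mathbf R^n$, and let $s$ be independent of $\xi$ and uniform on $[1,2]$. For a nonsingular $B\in\mathbf R^{n\times n}$, define

$$\hat q(h)\equiv\mathbf E\,q(h+sB\xi),\qquad M(B)\equiv\kappa^{-1}\mathbf E\big[s^2B^\top\nabla^2q(sB\xi)B\big]\succ0 .$$

No sampling is needed. These expectations are finite sums of Gaussian moments, and they can be computed with $n^{O(p)}$ arithmetic operations. Gaussian integration by parts gives

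$$\mathbf E\big[\nabla q(sB\xi)^\top sBH\xi\big]=\kappa\langle M(B),H\rangle\quad\text{for }H\in\mathbf S^n.\tag{4.1}$$

We call $B$ *balanced* if $\frac12I\preceq M(B)\preceq2I$. For a balanced $B$, the *model* of $q$ and its normalized form are

$$Q(h)\equiv D_{\hat q}(h,0)+\frac\kappa2\|B^{-1}h\|^2,\qquad\bar Q(z)\equiv\kappa^{-1}Q(Bz).$$

Both belong to $\mathcal P$, and $\bar Q$ is strongly convex with modulus one.

**Remark 1** Balancing is an approximate form of the optimality condition in Gaussian variational inference [9]. It is also an analogue of the $\ell$-position of a normed space [10, 16]. Gaussian smoothing with a fixed covariance was combined with acceleration in [6].

**Theorem 2** *Let $B$ be balanced.*

(a) *$q(h)\le CQ(h)$ for all $h$.*

(b) *$Q(h)\le C(q(h)+\kappa n)$ for all $h$.*

(c) *Let $N,K\ge1$ and $\bar Q(z)\le KN$. Then, for all $u$,*

$$|\nabla^3\bar Q(z)[u]^3|\le CKN^{\frac{\alpha-1}2}\big(\nabla^2\bar Q(z)[u]^2+N^{2\alpha}\|u\|^2\big)^{\frac32}.$$

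**Proof.** (a) The function $\pi(t)=\mathbf E\,D_q(h+tB\xi,tB\xi)$ is a nonnegative polynomial of degree at most $p$. It satisfies $\pi(0)=q(h)$ and $\int_1^2\pi=D_{\hat q}(h,0)$. Norm equivalence proves (a).

(b) Convexity and (4.1) give $\hat q(0)\le\kappa\,\mathrm{tr}\,M(B)\le2\kappa n$. By Proposition 1 (a),

$$0\le\hat q(th)\le C(q(h)+\kappa n)\quad\text{for }t\in[0,1].$$

Thus every coefficient of $t\mapsto\hat q(th)$ is $O(q(h)+\kappa n)$. This bounds both $D_{\hat q}(h,0)$ and $\nabla^2\hat q(0)[h]^2$. Since $B$ is balanced and $s^2\le4$, we also have $\kappa\|B^{-1}h\|^2\le8\nabla^2\hat q(0)[h]^2$.

(c) We may assume $\|u\|=1$. Write $\xi=\xi_1u+\xi'$ with $\xi'\perp u$. For fixed $h$, $s$ and $\xi'$, the function

$$\gamma(t)=\nabla^2q(h+sB(tu+\xi'))[Bu]^2$$

is a nonnegative polynomial. Norm equivalence gives $|\mathbf E\gamma^{(k-2)}(\xi_1)|\le C\,\mathbf E\gamma(\xi_1)$ for $k\ge2$. Averaging over $\xi'$ and $s\ge1$, we obtain

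$$|\nabla^k\hat q(h)[Bu]^k|\le C\,\nabla^2\hat q(h)[Bu]^2\quad\text{for }k\ge2.\tag{4.2}$$

Put $\pi(t)=\bar Q(z+tu)$. It suffices to prove

$$|\pi'''(0)|\le CKN^{\frac{3\alpha-1}2}\big(\pi''(0)+N^{2\alpha}\big).\tag{4.3}$$

If $\alpha=1/3$, this follows from (4.2) with $k=3$.

Suppose that $\alpha=2(p-2)/(5p)$, and put $T=N^{1/p}$. At $h=0$, the right-hand side of (4.2) is at most $C\kappa$. Hence $\bar Q(Tu)\le CT^p=CN$. By Proposition 1 (a), $0\le\pi\le CKN$ on $[-T,T]$. After rescaling, norm equivalence gives

$$|\pi''''|\le CKNT^{-4}=CKN^{5\alpha-1}\quad\text{on }[-T,T].$$

Since $\pi''(\pm t)\ge0$, Taylor's formula yields

$$|\pi'''(0)|\le\frac{\pi''(0)}t+CKN^{5\alpha-1}t\quad\text{for }0<t\le T.$$

The value $t=N^{(1-3\alpha)/2}$ is at most $T$, because $3\alpha\ge1-2/p$. It gives (4.3). □

A balanced matrix can be found by a greedy scaling, in the spirit of [3].

**Algorithm 2**

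**Step 0.** Set $B=I$.

**Step 1.** Compute a spectral decomposition of $M(B)$. If $B$ is balanced, return it.

**Step 2.** Among the groups formed by the $r$ largest or the $r$ smallest eigenvalues, $r=1,\dots,n$, choose one that maximizes $r\,\omega(\bar\lambda)$, where $\bar\lambda$ is the mean of the group. Let $P$ be the orthogonal projector onto the span of the corresponding $r$ eigenvectors.

**Step 3.** Replace $B$ by $B(I-P+\bar\lambda^{-1/p^2}P)$, and go to Step 1. □

**Theorem 3** *Suppose that $\Lambda\ge n+2$ and $\Lambda^{-1}I\preceq M(I)\preceq\Lambda I$. Then Algorithm 2 stops after $O(\log^2\Lambda)$ iterations.*

**Proof.** Let $\mathcal G(B)=\kappa^{-1}\mathbf E\,q(sB\xi)-\log|\det B|$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M=M(B)$. The function $\mathcal G$ depends only on $BB^\top$. Therefore each of its values has the form $\mathcal G(BH)$ with $H\succ0$. By convexity and (4.1),

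$$\mathcal G(BH)-\mathcal G(B)\ge\langle M,H-I\rangle-\log\det H\ge-\sum_i\omega(\lambda_i).\tag{4.4}$$

Put $B_t=B(I-P+tP)$ and $\pi(t)=\kappa^{-1}\mathbf E\,q(sB_t\xi)$. This polynomial is even and convex, and $\pi'(1)=r\bar\lambda$ by (4.1). For $t>0$, the maximum of $|\pi'|$ on $[-t,t]$ is $\pi'(t)$. Markov's inequality for polynomials then gives

$$t\pi''(t)\le(p-1)^2\pi'(t)\le(p^2-1)\pi'(t).$$

Thus $\pi'(t)/t^{p^2-1}$ is nonincreasing, and

$$\pi(t)-\pi(1)\le r\bar\lambda\,(t^{p^2}-1)/p^2\quad\text{for all }t>0.$$

With $t=\bar\lambda^{-1/p^2}$, we see that Step 3 decreases $\mathcal G$ by at least $\gamma/p^2$, where $\gamma=r\omega(\bar\lambda)$.

If the $j$-th largest eigenvalue $\lambda$ is at least one, then $j\omega(\lambda)\le\gamma$. The same holds if the $j$-th smallest eigenvalue is at most one. Hence $\sum_i\omega(\lambda_i)\le2(1+\log n)\gamma$. By (4.4), each iteration removes at least the fraction $1/(2p^2(1+\log n))$ of $\mathcal G-\inf\mathcal G$.

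This difference is initially at most $n\Lambda$, again by (4.4). As long as $B$ is not balanced, $\gamma\ge\omega(1/2)$, so the difference is at least $\omega(1/2)/p^2$. The bound follows. □

### 4.2 Newton algorithm for minimization of the model

Let $\psi$ be the sum of $\bar Q$ and a nonnegative convex quadratic function. Suppose that $\psi(0)\le N$ with $N\ge1$, and let $\varepsilon\in(0,1]$. We seek $z$ with $\|\nabla\psi(z)\|\le\varepsilon$.

We use an accelerated proximal point method [12], with an energy function of the type in [17]. Its combination with Newton steps follows [8, 18]. As in [14], we fix the proximal parameter in advance and bound only the total work of the subproblems.

We recall two facts from [19, Chapter 5]. Let $\phi$ be strongly convex with $|\nabla^3\phi[u]^3|\le2(\nabla^2\phi[u]^2)^{3/2}$, and let $\vartheta=(\nabla\phi^\top(\nabla^2\phi)^{-1}\nabla\phi)^{1/2}$ at the current point. The *damped Newton step* $-(1+\vartheta)^{-1}(\nabla^2\phi)^{-1}\nabla\phi$ decreases $\phi$ by at least $\vartheta-\log(1+\vartheta)$. The new value of $\vartheta$ is at most $2\vartheta^2$.

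Both estimates use the third derivative bound only along the step. It is enough to have this bound on an open set containing the current sublevel set. Indeed, the proof of the first estimate shows that $\phi$ does not exceed its current value on any initial segment of the step inside that open set. Hence the step cannot leave the sublevel set.

**Algorithm 3**

**Step 0.** Set $\tau=N^{-\alpha}$, $\beta=(1+2\tau)/\tau^2$, $\varepsilon'=\varepsilon/(5\sqrt\beta)$, $z_{-1}=z_0=0$ and $j=0$. Set $c=C_0N^{\alpha-1}$, where $C_0$ is a sufficiently large constant depending only on $p$.

**Step 1.** If $\|\nabla\psi(z_j)\|\le\varepsilon$, return $z_j$.

**Step 2.** Set $\hat z_j=z_j+(z_j-z_{j-1})/(1+2\tau)$ and $\psi_j=\psi+\frac\beta2\|\cdot-\hat z_j\|^2$. Starting from $\hat z_j$, apply damped Newton steps to $c\psi_j$ until a point $z_{j+1}$ with $\|\nabla\psi_j(z_{j+1})\|\le\varepsilon'$ is reached.

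**Step 3.** Increase $j$ by one, and go to Step 1. □

**Theorem 4** *Suppose that $\Lambda\ge n+2$ bounds $N$, $1/\varepsilon$ and the absolute coefficients of $\psi$. Then Algorithm 3 stops after $O(N^\alpha\log^2\Lambda)$ Newton steps in total.*

**Proof.** Let $z^*$ minimize $\psi$, and put

$$u_j=z_j+\frac{z_j-z_{j-1}}\tau,\qquad\mathcal E_j=\psi(z_j)-\psi(z^*)+\frac12\|u_j-z^*\|^2 .$$

Strong convexity gives $\mathcal E_0\le2N$. In the following calculation, we omit the index $j$ and write $+$ for $j+1$. Let $r=\nabla\psi_j(z_+)$. The definitions give

$$r-\nabla\psi(z_+)=\beta(z_+-\hat z)=\frac{u_+-u}\tau+(u_+-z_+).\tag{4.5}$$

Take the inner product of (4.5) with $\tau(u_+-z^*)=\tau(z_+-z^*)+(z_+-z)$, and use

$$\nabla\psi(z_+)^\top(z_+-z^*)\ge\psi(z_+)-\psi(z^*)+\tfrac12\|z_+-z^*\|^2,$$

$$\nabla\psi(z_+)^\top(z_+-z)=\psi(z_+)-\psi(z)+D_\psi(z,z_+).$$

The result is

$$(1+\tau)\mathcal E_++D_\psi(z,z_+)+\tfrac12\|u_+-u\|^2+\tfrac\tau2\|u_+-z_+\|^2\le\mathcal E+\tau r^\top(u_+-z^*).$$

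The last term is at most $\frac\tau2\mathcal E_++\tau\varepsilon'^2$. Also, (4.5) and $\beta\ge\tau^{-2}$ give $\beta\|z_+-\hat z\|^2\le2\|u_+-u\|^2+2\tau\|u_+-z_+\|^2$. Therefore

$$\Big(1+\frac\tau2\Big)\mathcal E_{j+1}+D_\psi(z_j,z_{j+1})+\frac\beta4\|z_{j+1}-\hat z_j\|^2\le\mathcal E_j+\tau\varepsilon'^2.\tag{4.6}$$

It follows that $\mathcal E_j\le2N(1+\tau/2)^{-j}+2\varepsilon'^2\le3N$. Once $\mathcal E_j\le3\varepsilon'^2$, (4.5) and (4.6) give $\|\nabla\psi(z_{j+1})\|\le\varepsilon$. Thus Step 2 is performed $J=O(N^\alpha\log\Lambda)$ times.

Next, we examine a single Step 2. Apply Proposition 1 (a) to $D_\psi(z^*+\cdot,z^*)$. Since $\psi(z_j)$ and $\psi(z_{j-1})$ are $O(N)$, we obtain $\psi_j(\hat z_j)=\psi(\hat z_j)\le CN$. Hence $\bar Q\le CN$ on a neighborhood of the sublevel set $\{\psi_j\le\psi_j(\hat z_j)\}$.

We have $\nabla^2\psi_j\succeq\nabla^2\bar Q+N^{2\alpha}I$. By Theorem 2 (c), for large $C_0$ the function $c\psi_j$ satisfies the required third derivative bound on that neighborhood. The Newton iterates have norm $O(\sqrt N)$, so their Hessians are bounded by $\Lambda^C$. Step 2 therefore ends after $O(c\,\Delta_j+\log\Lambda)$ Newton steps, where $\Delta_j=\psi_j(\hat z_j)-\min\psi_j$.

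Finally, we bound the sum of the $\Delta_j$. Expanding $\psi_j$ at $z_{j+1}$ and using strong convexity, we get

$$\Delta_j\le D_\psi(\hat z_j,z_{j+1})+\beta\|z_{j+1}-\hat z_j\|^2+\varepsilon'^2 .$$

Proposition 1 (a) and (b), applied to $D_\psi(z_j+\cdot,z_j)$, give

$$D_\psi(\hat z_j,z_{j+1})\le C\big(D_\psi(z_{j-1},z_j)+D_\psi(z_{j+1},z_j)\big).$$

Proposition 1 (b), applied to $D_\psi(z_{j+1}+\cdot,z_{j+1})$, gives $D_\psi(z_{j+1},z_j)\le CD_\psi(z_j,z_{j+1})$. Summing (4.6), we conclude that $\sum_j\Delta_j\le C(N+J)$. The total number of Newton steps is thus $O(c(N+J)+J\log\Lambda)=O(N^\alpha\log^2\Lambda)$. □

### 4.3 The primal-dual iteration and its convergence

Fix a strongly convex $\varphi$ and a level $\nu$, and put

$$\kappa=\frac\nu n,\qquad N=1+\frac n{\max\{1,\nu\}}.$$

At a pair $(x,Z)$, write $X=X(x)$ and $\widetilde{\mathcal A}h=X^{-\frac12}(\mathcal A(x)h)X^{-\frac12}$. Let $Q$ be a model of the polynomial $q$ in (2.2). The step is an approximate minimizer of

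$$\Psi(h)\equiv\frac12\|\widetilde{\mathcal A}h-W\|_F^2+\frac12\Big(\eta+\frac{e^\top h}{\sqrt\nu}\Big)^2+Q(h).\tag{4.7}$$

The first term asks for centrality, and the second asks for a decrease of about $\eta\sqrt\nu$ in $\Phi$. The model $Q$ takes the role of the Hessian approximation $G$ in the Newton equations of [23].

At an admissible pair, $\Psi(0)\le\eta^2\le\kappa N$. Hence Algorithm 3 applies to $\psi(z)=\kappa^{-1}\Psi(Bz)$.

**Algorithm 4** (for Step 1 of Algorithm 1)

Starting from an admissible pair, repeat the following steps $\lceil1120\sqrt\nu/(\theta\eta)\rceil$ times.

**Step 1.** Compute $e$, $q$ and $W$, and obtain a balanced $B$ by Algorithm 2.

**Step 2.** By Algorithm 3, find $z$ with $\|\nabla\psi(z)\|\le\min\{1,\eta^2/\sqrt\kappa\}$. Set $h=Bz$ and $U=\widetilde{\mathcal A}h$.

**Step 3.** Replace $(x,Z)$ by $x_+=x+h$ and $Z_+=X^{-\frac12}(I-U)X^{-\frac12}$. □

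**Theorem 5** *The constants $\theta$ and $\eta_0$ can be chosen so that the following holds. If $(x,Z)$ is admissible, then $(x_+,Z_+)$ is a pair with*

$$\|W_+\|_F^2\le\eta^3,\qquad V_+\le\max\Big\{V-\frac\theta8\eta\sqrt\nu,\ 2\nu\Big\}.\tag{4.8}$$

*Consequently, all iterates of Algorithm 4 are admissible, and the last one is centered.*

**Proof.** The constants $C$ in this proof do not depend on $\theta$ or $\eta_0$, provided that $\eta_0$ is small. Put

$$b=-\frac{e^\top h}{\sqrt\nu},\qquad a=\eta-b,\qquad w=\nabla\Psi(h)=\widetilde{\mathcal A}^*(U-W)+\frac a{\sqrt\nu}e+\nabla Q(h).$$

The stopping rule and the strong convexity of $\psi$ give

$$|w^\top h'|\le\eta^2\sqrt{2Q(h')}\quad\text{for all }h',\qquad\Psi(h)\le2\eta^2.\tag{4.9}$$

In particular, $Q(h)\le2\eta^2$, $|a|\le2\eta$ and $\|U\|_F\le3\eta$.

*Centrality.* For $h'\in\mathbf R^n$, let

$$Y(h')=I+\widetilde{\mathcal A}h'-X^{-\frac12}X(x+h')X^{-\frac12}.$$

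Then $Y(h')\succeq0$ by (A2), and

$$q(h')=D_\varphi(x+h',x)+\langle I-W,Y(h')\rangle.\tag{4.10}$$

With $Y=Y(h)$, Theorem 2 (a) gives $\mathrm{tr}\,Y\le2q(h)\le C\eta^2$. Hence $I+U-Y\succ0$ and $I-U\succ0$, so $(x_+,Z_+)$ is a pair. The matrix $X(x_+)Z_+$ is similar to $(I+U-Y)(I-U)$. By Proposition 2 (b),

$$\|W_+\|_F\le\|U^2+Y(I-U)\|_F\le C\eta^2 .$$

For small $\eta_0$, this proves the first inequality in (4.8).

*The merit function.* The matrix $X(x_+)Z$ is similar to $(I+U-Y)(I-W)$. Thus $\Pi(x_+,Z)\le C\eta^2$ by Proposition 2 (b). Identity (2.3) now gives

$$\delta(x_+)\le\delta(x)-b\sqrt\nu+C\eta^2.\tag{4.11}$$

*The dual residual.* Let $q_+\in\mathcal P$ be given by (4.10) with $W$ replaced by $U$. It is the polynomial associated with $(x,Z_+)$. Since $I-U\preceq3(I-W)$, we have $q_+\le3q$. The residual at the new pair is

$$e_+=e+\widetilde{\mathcal A}^*(U-W)+\nabla q_+(h)=\Big(1-\frac a{\sqrt\nu}\Big)e+\nabla q_+(h)-\nabla Q(h)+w.\tag{4.12}$$

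Put $\bar\nu=\nu+\|e\|_\nu$, and let $\delta(u)\le\nu$. Since $\delta(x)\le140\nu$, (3.1) and (3.2) give $q(u-x)\le C\bar\nu$. Theorem 2 (b) and $\kappa n=\nu$ then give $Q(u-x)\le C\bar\nu$. Moreover, $q_+(h)\le CQ(h)\le C\nu$. By Proposition 1 (c) and (4.9),

$$\big|(\nabla q_+(h)-\nabla Q(h)+w)^\top(u-x)\big|\le C\big(\sqrt{Q(h)}+\eta^2\big)\sqrt{\bar\nu}.$$

Apply this to $u$ and to $\bar x$, and note that $a\le\sqrt\nu$. From (4.12) we obtain

$$\|e_+\|_\nu\le\Big(1-\frac a{\sqrt\nu}\Big)\|e\|_\nu+C\big(\sqrt{Q(h)}+\eta^2\big)\sqrt{\bar\nu}.\tag{4.13}$$

*Combining the estimates.* Convexity of $Q$, (4.9) and $\|W\|_F^2\le4\eta^3$ give

$$Q(h)\le\nabla Q(h)^\top h=w^\top h-\langle U-W,U\rangle+ab\le ab+3\eta^3 .$$

Put $a'=a+4\eta^2$ and $b'=b+4\eta^2$. Then $a'b'\ge Q(h)+\eta^4>0$ and $a'+b'\ge\eta$. Hence $a'$ and $b'$ are positive. For some $C_1\ge1$ that depends only on $p$, the last term of (4.13) is at most

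$$C_1\sqrt{a'b'\bar\nu}\le\frac{a'\bar\nu}{6\sqrt\nu}+\frac32C_1^2b'\sqrt\nu .$$

We now fix $\theta=1/(3C_1^2)$, and add $\theta$ times (4.13) to (4.11). Using $\theta\|e\|_\nu\le140\nu$ and $\eta(1+\sqrt\nu)\le2\eta_0\sqrt\nu$, we obtain

$$V_+-V\le-\frac{b'\sqrt\nu}2-\frac{\theta a'}{6\sqrt\nu}\big(5\|e\|_\nu-\nu\big)+C\eta_0\eta\sqrt\nu.\tag{4.14}$$

We distinguish two cases.

**Case 1:** $\|e\|_\nu\ge\nu/2$. The first two terms of (4.14) add up to at most $-\frac\theta4(a'+b')\sqrt\nu\le-\frac\theta4\eta\sqrt\nu$. If $\eta_0$ is small relative to $\theta$, then $V_+\le V-\frac\theta8\eta\sqrt\nu$.

**Case 2:** $\|e\|_\nu<\nu/2$. Take $u=\bar x$ in (3.2) and use (3.1). This gives $\delta(x)\le\frac\nu2+\frac12\max\{\nu,\delta(x)\}$, and so $\delta(x)\le\nu$ and $V\le3\nu/2$. By (4.14), $V_+-V\le C\eta\sqrt\nu\le C\eta_0\nu$. For small $\eta_0$, we get $V_+\le2\nu$.

This proves (4.8). Since $V\le140\nu$ initially, the prescribed number of iterations leads to $V\le2\nu$. □

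## 5 Complexity bounds

We work in exact real arithmetic, including scalar powers and logarithms. A *matrix operation* is the solution of a linear system, or a spectral decomposition, of order at most $\max\{n,d\}$. Apart from these operations, the method only forms and differentiates explicit polynomials and multiplies matrices. This costs $(n+m+d)^{O(p)}$ arithmetic operations per matrix operation.

**Theorem 6** *Suppose that (A1)–(A3) hold, and let $\mu,\sigma\in(0,1]$. Then Algorithm 1, with Algorithm 4 as its Step 1, returns a point $x\in\Omega$ satisfying (3.4). It takes $O(\sqrt d\,\ell)$ primal-dual iterations and*

$$O\Big(\sqrt d\,\Big(1+\frac nd\Big)^{\alpha}\ell^3\Big)$$

*matrix operations.*

**Proof.** Correctness follows from Theorems 1 and 5. There are $O(\ell)$ calls of Algorithm 4. A call with level $\nu$ takes $O(\sqrt k)$ iterations, where $k=\max\{1,\nu\}\le d$.

By Lemma 2, the coefficients of $q$, $e$ and $\widetilde{\mathcal A}$ are at most $\Theta^C$ in absolute value at every iterate. Moreover, $\nabla^2q\succeq2t\sigma I$. Hence Theorem 3 applies with $\Lambda=\Theta^C$.

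Balancing gives $2t\sigma B^\top B\preceq2\kappa I$. Thus the coefficients of $\psi$ are also bounded by $\Theta^C$, and Theorem 4 applies with $\Lambda=\Theta^C$.

One iteration therefore needs $O((1+n/k)^\alpha\ell^2)$ matrix operations. The function $\sqrt k\,(1+n/k)^\alpha=k^{1/2-\alpha}(k+n)^\alpha$ increases with $k$, which proves the bound. □

Finally, we express the result in terms of the shifted perturbed KKT conditions and of problem (1.1).

**Corollary 1** *Suppose that (A1)–(A3) hold. Let $R\ge1$ and $\varepsilon\in(0,1]$, and put $\Theta_0=2+n+m+d+\Gamma+R+1/\varepsilon$.*

(a) *Let $\mu\in(0,1]$, and suppose that there is a shifted perturbed KKT point $(x^*,y^*,Z^*)$ with $\|x^*\|\le R$. Then a triple $v=(x,y,Z)$ with $X(x)\succ0$, $Z\succ0$ and $\rho(v;\mu)\le\varepsilon$ can be found with $O(\sqrt d\,(1+n/d)^\alpha\log^3(\Theta_0/\mu))$ matrix operations.*

(b) *Suppose that (1.1) has a feasible point of norm at most $R$, and let $f_R$ be the least value of $f$ over such points. Then a point $x$ with*

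$$X(x)\succ0,\qquad\|g(x)\|\le\varepsilon,\qquad f(x)\le f_R+\varepsilon$$

*can be found with $O(\sqrt d\,(1+n/d)^\alpha\log^3\Theta_0)$ matrix operations.*

**Proof.** (a) Put $\Theta_1=\Theta_0/\mu$. The point $x^*$ minimizes $F_{BP}$. Hence (3.4) gives

$$\|x\|^2\le3R^2,\qquad F_{BP}(x)-F_{BP}(x^*)\le3\sigma R^2 .$$

Apply (2.3) with $\Phi=F_{BP}/\mu$ at the pair $(x^*,X(x^*)^{-1})$, where $e$ and $\Pi$ vanish. This yields

$$\mu\,\Pi(u,X(x^*)^{-1})\le F_{BP}(u)-F_{BP}(x^*)\quad\text{for all }u\in\Omega.$$

For $u=0$, we obtain $\mathrm{tr}\,X(x^*)^{-1}\le\Theta_1^C$. For $u=x$ and $3\sigma R^2\le\mu$, we obtain $X(x)\succeq\exp(-2)X(x^*)$.

Hence there is a number $\Lambda=\Theta_1^C$, independent of $\sigma$, such that the ball of radius $1/\Lambda$ about $x$ lies in $\Omega$, and $\nabla^2F_{BP}\preceq\Lambda I$ on this ball. A step of length $\varepsilon/\Lambda$ along the negative gradient shows that

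$$\|\nabla F_{BP}(x)\|\le\frac{3\sigma R^2\Lambda}\varepsilon+\frac\varepsilon2 .$$

Take $\sigma=\Theta_1^{-C}$ with $C$ large, and use (2.1).

(b) Let $x^*$ attain $f_R$. Take $\sigma=\varepsilon/(6R^2)$ and $u=(1-\mu)x^*$. Then $X(u)\succeq\mu I$ and $g(u)=\mu g(0)$. Together with the convexity of $f$, this gives $F_{BP}(u)\le f_R+\sqrt\mu\,\Theta_0^C$.

By (A2), $\log\det X(x)\le\mathrm{tr}(\mathcal A(0)x)\le\Theta_0^C\|x\|$. Thus $\mu\log\det X(x)\le\frac\sigma2\|x\|^2+\mu\Theta_0^C$, and (3.4) yields

$$f(x)+\frac\sigma2\|x\|^2+\frac{\|g(x)\|^2}{2\mu}\le f_R+\frac\varepsilon2+\sqrt\mu\,\Theta_0^C .$$

The first two terms add up to at least $f(0)-\|\nabla f(0)\|^2/(2\sigma)$. Therefore $\|g(x)\|^2\le\mu\Theta_0^C$. Take $\mu=\Theta_0^{-C}$ with $C$ large. □

## 6 Concluding remarks

We have bounded the work needed to reach an approximate shifted perturbed KKT point of a convex polynomial SDP of fixed degree. Apart from logarithmic factors, the bound exceeds the classical $\sqrt d$ of the linear SDP only by the factor $(1+n/d)^\alpha$, where $\alpha\le1/3$. The two parts of the merit function of Yamakawa and Yamashita enter through identity (2.3), which places each level set of the primal part inside a level set of the current Lagrangian.

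Several questions remain open. We assumed matrix concavity on the whole space, whereas [23] requires it only on $\Omega$. For $p\ge6$, our exponent is larger than the exponent $(p-2)/(3p-2)$ known for $\ell_p$ regression, although both tend to $1/3$. We have not tracked the dependence of the constants on $p$, analyzed rounding errors, or tested the method numerically.

## References

[1] Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression, Proceedings of SODA (2019).

[2] Ahmadi, A. A., Parrilo, P. A.: A convex polynomial that is not sos-convex, Mathematical Programming **135**, 275-292 (2012).

[3] Altschuler, J., Weed, J., Rigollet, P.: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, Proceedings of NeurIPS (2017).

[4] Arahata, S., Okuno, T., Takeda, A.: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems, arXiv:2103.14320 (2021).

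[5] Bubeck, S., Cohen, M. B., Lee, Y. T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, Proceedings of STOC (2018).

[6] Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization, Proceedings of NeurIPS (2019).

[7] Bullins, B.: Fast minimization of structured convex quartics, arXiv:1812.10349 (2018).

[8] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle, Proceedings of NeurIPS (2020).

[9] Challis, E., Barber, D.: Gaussian Kullback-Leibler approximate inference, Journal of Machine Learning Research **14**, 2239-2286 (2013).

[10] Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces, Israel Journal of Mathematics **33**, 155-171 (1979).

[11] Forsgren, A., Gill, P. E.: Primal-dual interior methods for nonconvex nonlinear programming, SIAM Journal on Optimization **8**, 1132-1152 (1998).

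[12] Güler, O.: New proximal point algorithms for convex minimization, SIAM Journal on Optimization **2**, 649-664 (1992).

[13] Jambulapati, A., Liu, Y. P., Sidford, A.: Improved iteration complexities for overconstrained $p$-norm regression, Proceedings of STOC (2022).

[14] Kovalev, D., Gasnikov, A.: The first optimal acceleration of high-order methods in smooth convex optimization, Proceedings of NeurIPS (2022).

[15] Lasserre, J. B.: Convexity in semialgebraic geometry and polynomial optimization, SIAM Journal on Optimization **19**, 1995-2014 (2009).

[16] Lewis, D. R.: Ellipsoids defined by Banach ideal norms, Mathematika **26**, 18-29 (1979).

[17] Luo, H., Chen, L.: From differential equation solvers to accelerated first-order methods for convex optimization, Mathematical Programming **195**, 735-781 (2022).

[18] Monteiro, R. D. C., Svaiter, B. F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM Journal on Optimization **23**, 1092-1125 (2013).

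[19] Nesterov, Y.: Lectures on Convex Optimization, Springer, 2018.

[20] Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[21] Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440 (2025).

[22] Song, Z., Zhang, R.: A matrix Lee-Sidford barrier and faster semidefinite programming, arXiv:2611.30757 (2026).

[23] Yamakawa, Y., Yamashita, N.: A differentiable merit function for the shifted perturbed KKT conditions of the nonlinear semidefinite programming, manuscript, July 2013.

[24] Yamashita, H., Yabe, H., Harada, K.: A primal-dual interior point method for nonlinear semidefinite programming, Mathematical Programming **135**, 89-121 (2012).
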